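\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{exmp}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{\bf Minimax Rates and the Threshold of Perfect Classification in Sensible Functional Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensible functional linear discriminant analysis classifies curves along directions in which the class means differ and the within-class variance is zero. Chen and Jiang gave a convergence rate for these directions and a separation condition for asymptotically perfect classification. We replace both by sharp results. With $n$ training curves per class and $m\ge2$ noisy measurements per curve, we obtain a polynomially faster rate and show that it is minimax outside two specified parameter ranges. The rate has five terms and can be faster than root-$n$. We also classify a new curve from $M$ measurements without assumptions on eigenvalues or principal component coefficients. For smoothness $q$ and $M=O(m)$, asymptotically perfect classification is possible in the minimax sense if and only if the squared separation is of larger order than $M^{-1}+(nmM)^{-q/(2q+1)}+n^{-(q+1)}$.
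\end{abstract}

\section{Introduction}
Fisher's linear discriminant analysis (LDA) looks for projections that vary much between classes and little within them. For functional data the within-class variance of a projection can be arbitrarily small, or zero, and the misclassification rate can then tend to zero. In practice the projections have to be learned from finitely many curves, each recorded with error at finitely many times. This paper determines how well they can be learned and how far apart the classes must be.

Let $X_k$ be a random curve on $[0,1]$ from class $k=1,\ldots,c$, with mean $\mu_k$ and common covariance $\Gamma=\sum_j\lambda_j\phi_j\otimes\phi_j$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues and $(u\otimes v)h=\ip vhu$. The $\phi_j$ need not be complete. Write
\[
\mu_k=r_k+r_k^*,\qquad r_k^*=\sum_j\ip{\mu_k}{\phi_j}\phi_j,
\]
so that $\Gamma r_k=0$. The sensible functional LDA (sFLDA) of Chen and Jiang \cite{CJ} builds its leading directions from the $r_k$. Suppose that the eigenvalue gaps are at least of order $j^{-a-1}$ and that $|\ip{\mu_k}{\phi_j}|=O(j^{-\alpha})$. Theorems 4.1--4.3 of \cite{CJ} give the squared error rate
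\begin{equation}\label{eq:Delta}
\Delta_n=L^{2a+3}\varepsilon_n^2+L^{1-2\alpha},
\end{equation}
where $L$ is the number of components used and $\varepsilon_n$ is the uniform rate of the local linear smoothers in \cite{LH}. Their Theorem 4.4 classifies a curve with $M$ measurements perfectly in the limit when the squared separation of the $r_k$ exceeds a multiple of $\Delta_n+\log M/M$. No lower bounds were given.

Perfect classification of fully observed curves was identified by Delaigle and Hall \cite{DH}, related to singularity of Gaussian measures in \cite{BCT}, and studied for kernel classifiers in \cite{WI}. Minimax excess risks have been derived in a white noise model \cite{GGM} and for discretely observed curves \cite{WSCL,WTC}. On the estimation side, Cai and Yuan \cite{CY} found the minimax rate for the mean, and Yan and Yao \cite{YY} recently found those for eigenfunctions and principal subspaces of growing order. These results do not give the rate for $r_k$, which depends on the whole range of $\Gamma$ but on no particular eigenspace. To our knowledge, \eqref{eq:Delta} is still the best available rate for the sFLDA directions, and their critical separation has not been determined.

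We answer both questions. Theorems \ref{thm:up} and \ref{thm:low} give the minimax rate for the directions, with no condition on eigenvalue gaps. Theorems \ref{thm:class} and \ref{thm:classlow} give the critical separation, with no spectral condition at all. Unlike \cite{CJ}, we assume sub-Gaussian tails and, for the directions, an upper bound on the eigenvalues. Proposition \ref{prop:old} gives a smaller improvement that needs neither.

Section 2 explains the idea, Section 3 defines the estimators and the classifier, and Section 4 states the results. Section 5 lists what remains open. The assumptions and all proofs are in the appendices.

\section{Method}
The estimator of $r_k$ in \cite{CJ} is the residual of an orthogonal projection on estimated eigenfunctions. An example shows what this loses.

\begin{exmp}
Let $\Gamma=\lambda\phi\otimes\phi$ and $\mu=r+s\phi$, with $r$ and $\phi$ orthonormal. Suppose that $\phi$ is estimated by $\hat\phi=\phi\cos\theta+r\sin\theta$. The residual $\mu-\ip{\mu}{\hat\phi}\hat\phi$ misses $r$ by $|\sin\theta|$ even when $s=0$. In contrast,
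\[
\mu-\frac{\ip{\hat\phi}{\Gamma\mu}}{\ip{\hat\phi}{\Gamma\hat\phi}}\,\hat\phi=r-(s\tan\theta)\,r .
\]
\end{exmp}

The second error is proportional to $s$, which is small for the components that are hard to estimate. In general, let $V$ be a finite-dimensional space with orthogonal projection $P_V$. The oblique projection $I-(P_V\Gamma P_V)^+\Gamma$, where $+$ denotes the pseudoinverse, fixes every $r_k$ whatever $V$ is. This is classical covariance adjustment. We estimate $V$ and $\Gamma$ from different subjects.

The targets are those of \cite{CJ}. For given class proportions $\pi_k>0$, put $\bar r=\sum_k\pi_kr_k$ and
\begin{equation}\label{eq:GB}
\Gamma_{B\backslash W}=\sum_{k=1}^c\pi_k(r_k-\bar r)\otimes(r_k-\bar r).
\end{equation}
The directions $\beta_1,\ldots,\beta_{c'}$ are the eigenfunctions of \eqref{eq:GB} with nonzero eigenvalues. The centroids $\bm\nu_k=(\ip{\beta_j}{\mu_k})_{j\le c'}$ satisfy $\|\bm\nu_k-\bm\nu_l\|=\|r_k-r_l\|$.

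\section{Estimation}
Each class provides $n$ curves, and each curve $X$ provides $m\ge2$ measurements $y_j=X(t_j)+\epsilon_j$. Surplus data may be discarded. The rates below stop improving once $m$ exceeds a fixed power of $n$, so we keep $m\le n^{C_*}$ for a constant $C_*$. We describe the procedures for uniform times. Appendix \ref{app:design} gives a preprocessing step that extends all upper bounds to an unknown design density.

Let $q\ge2$ be the smoothness order in A.2; \cite{CJ} has $q=2$. Let $P$ be the orthogonal projection on piecewise polynomials of degree less than $q$ over $K$ equal cells $I_1,\ldots,I_K$. Define $p_t$ by $\ip{p_t}u=(Pu)(t)$. For a set $S$ of measurements on one curve and $f$ in the range of $P$, put
\[
x(S,f)=f+\frac1{|S|}\sum_{j\in S}\{y_j-f(t_j)\}p_{t_j}.
\]
If $m<n$, take disjoint sets $S,S'$ of size $\lfloor m/2\rfloor$ and $f=0$. If $m\ge n$, take disjoint sets $S,S',S''$ of size $\lfloor m/3\rfloor$ and the pilot fit $f=x(S'',0)$. Given $X$ and $f$, the replicates $x=x(S,f)$ and $x'=x(S',f)$ are independent with mean $PX$.

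Divide each class into three folds of $2N$ curves, $N=\lfloor n/6\rfloor$. Let $\hat\mu_k$ and $\tilde\mu_k$ be the averages of $x$ over folds 3 and 2 of class $k$. In fold $s=1,2$ of class 1, put $z_i=(x_{2i-1}-x_{2i})/\sqrt2$, define $z_i'$ likewise from $x'$, and let
\[
\hat C_s=\frac1N\sum_{i=1}^Nz_i\otimes z_i',\qquad \hat\Gamma_s=\frac{\hat C_s+\hat C_s^*}2 .
\]
A new curve, from an unknown class $\kappa$, is represented by $x_0=x(S,0)$, where $S$ contains all its $M$ measurements.

\subsection{Estimating $\beta_1,\ldots,\beta_{c'}$}
Let $V$ be spanned by the first $L$ eigenfunctions of $\hat\Gamma_1$. Define
\begin{equation}\label{eq:rhat}
\hat r_k=\hat\Pi\hat\mu_k,\qquad \hat\Pi=I-(P_V\hat\Gamma_2P_V)^+\hat\Gamma_2,
\end{equation}
and shrink $\hat r_k$ to norm $B$ if its norm exceeds the bound $B$ of Appendix \ref{app:ass}. Put $\hat r_k^*=\hat\mu_k-\hat r_k$. Substituting $\hat r_k$ in \eqref{eq:GB} gives eigenfunctions $\hat\beta_j$ in the range of $P$, and the score $\hat{\bm\nu}=(\ip{\hat\beta_j}{x_0})_{j\le c'}$.

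With $d=\max(2\alpha,a/q)$ and $L_1=\min\{(nm)^{1/(a+d)},(nm^2)^{1/(2a+d)}\}$, we take
\begin{equation}\label{eq:LK}
\begin{split}
L&=\big\lfloor c_0\min\{n,\max(L_1,m^{1/(2a)})\}\big\rfloor,\\
K&=\big\lceil C_0\max\{L^{a/q},\min(L^{2\alpha},(nm)^{1/(2q+1)})\}\big\rceil .
\end{split}
\end{equation}
The constant $C_0$ is chosen large, and then $c_0$ is chosen small.

\subsection{Classifying a New Curve}
For classification we use different tuning. With $C_0$ large, take
\begin{equation}\label{eq:tau}
\tau=C_0\big[\{nm\min(m,M)\}^{-q/(2q+1)}+n^{-(q+1)}\big],\qquad K=\lceil\tau^{-1/q}\rceil,
\end{equation}
and let $b_{kl}=\tau(\hat C_1+\tau I)^{-1}(\hat\mu_k-\hat\mu_l)$. Set $\hat\kappa=k$ if
\begin{equation}\label{eq:rule}
\ip{b_{kl}}{x_0-(\tilde\mu_k+\tilde\mu_l)/2}>0\quad\text{for all }l\ne k .
\end{equation}
If the inverse or such a $k$ does not exist, set $\hat\kappa=1$.

The operator $\hat C_1$ is deliberately left unsymmetrized. Its resolvent is determined through the inner products $\ip{z_i'}{z_j}$, which carry no noise bias and remain informative when $K>n$. The cross-data-matrix method of \cite{YA} uses a related device, splitting subjects where we split measurements. Negative ridge parameters play a similar debiasing role in \cite{KAJ}.

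\section{Asymptotics}
Assumptions A.1--A.5 are listed in Appendix \ref{app:ass}. All statements are for sufficiently large $n$. We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, $m$, $M$ or the particular model.

\subsection{Asymptotic Properties of $\hat\beta_1,\ldots,\hat\beta_{c'}$}
Part of \eqref{eq:Delta} can be removed without changing the estimator or the assumptions of \cite{CJ}.

\begin{prop}\label{prop:old}
Suppose that $\lambda_j-\lambda_{j+1}\gtrsim j^{-a-1}$ and $|\ip{\mu_k}{\phi_j}|\lesssim j^{-\alpha}$. Let $\check\mu_k$ and a self-adjoint $\check\Gamma$ satisfy $\|\check\mu_k-\mu_k\|+\|\check\Gamma-\Gamma\|=O(\varepsilon_n)$ a.s., and let $\check P$ project on the first $L\ge2$ eigenfunctions of $\check\Gamma$. If $L^a\varepsilon_n\to0$, then
\[
\|(I-\check P)\check\mu_k-r_k\|^2=O(L^{2a}\varepsilon_n^2+L^{1-2\alpha})\quad\text{a.s.}
\]
\end{prop}

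The estimator \eqref{eq:rhat} attains a much better rate. Let
\begin{equation}\label{eq:R}
R=(nm)^{-\frac{2q}{2q+1}}+(nm)^{-\frac{2\alpha-1}{a+d}}+(nm^2)^{-\frac{2\alpha-1}{2a+d}}
+n^{-1}m^{-\frac{a-1}{2a}}+n^{-\min(a,\,2\alpha-1)} .
\end{equation}
Put $R'=R$ if $2\alpha\ne a+1$, and $R'=R\log n$ otherwise.

\begin{thm}\label{thm:up}
Under A.1--A.5, for every $m\ge2$ and $k=1,\ldots,c$,
\[
E\|\hat r_k-r_k\|^2\lesssim R',\qquad E\|\hat r_k^*-r_k^*\|^2\lesssim R'+n^{-1}.
\]
\end{thm}

\begin{cor}\label{cor:beta}
Suppose in addition that the nonzero eigenvalues of \eqref{eq:GB} are at least $1/B$ from each other and from zero. Then, with suitable signs,
\[
\max_{j\le c'}E\|\hat\beta_j-\beta_j\|^2\lesssim R',\qquad E\|\hat{\bm\nu}-\bm\nu_\kappa\|^2\lesssim R'+M^{-1}.
\]
\end{cor}

\begin{thm}\label{thm:low}
Let $B$ be sufficiently large. Suppose that $a\ge2q$, or that $a<2q$ and $m\le n^{2a/(2q+1-a)}$. Then
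\[
\inf_{\tilde r}\sup E\|\tilde r-r_1\|^2\gtrsim R,
\]
where the infimum is over all estimators and the supremum is over Gaussian models that satisfy A.1--A.5 with $\lambda_j=j^{-a}$. The same bound holds for $\beta_1$, up to sign, under the condition of Corollary \ref{cor:beta}. For $r_1^*$ it holds with $R+n^{-1}$.
\end{thm}

For $q=2$, Theorem \ref{thm:low} covers every $m$ when $a\ge4$, and every $a>3$ when $m\le n^3$.

To compare with \cite{CJ}, take $q=2$. Their smoothing rate satisfies $\varepsilon_n^2\gtrsim e_n:=n^{-1}+(nm)^{-4/5}$, so $\Delta_n\gtrsim e_n^{(2\alpha-1)/(2a+2\alpha+2)}$ for every $L$. The first, fourth and fifth terms of $R$ are at most $e_n$. The other two are at most $e_n^{5(2\alpha-1)/\{4(2a+d)\}}$, and $4(2a+d)/5<2a+2\alpha+2$. Thus $R'$ is polynomially smaller than $\Delta_n$ under every sampling scheme. For example, if $a=4$ and $\alpha=2$, then $\Delta_n\gtrsim n^{-3/14}$ for all $m$, whereas
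\[
R\asymp\begin{cases}(nm^2)^{-1/4},&m\le n,\\ (nm)^{-3/8},&n\le m\le n^7,\\ n^{-3},&m\ge n^7.\end{cases}
\]
Unlike the rate for $\mu_k$ in \cite{CY}, $R$ has no term $n^{-1}$. When $d=2\alpha$, its second term is the functional regression rate of \cite{HH} with sample size $nm$.

\subsection{Asymptotically Perfect Discrimination}
We now drop A.4 and A.5, and allow the separation to shrink with $n$. Let
\[
\Lambda=M^{-1}+\{nm\min(m,M)\}^{-q/(2q+1)}+n^{-(q+1)} .
\]

\begin{thm}\label{thm:class}
Under A.1--A.3, if $\min_{k\ne l}\|\bm\nu_k-\bm\nu_l\|\ge\rho>0$, then for all $m\ge2$ and $M\ge1$ the rule \eqref{eq:rule} satisfies
\[
\max_\kappa\Pr(\hat\kappa\ne\kappa)\lesssim\Lambda/\rho^2 .
\]
\end{thm}

\begin{thm}\label{thm:classlow}
Let $B$ be sufficiently large. For every $C_1$ there is $c_1>0$ with the following property. If $M\le C_1m$ and $\rho^2\le\min(1,C_1\Lambda)$, then every classifier $\tilde\kappa$ has $\max_\kappa\Pr(\tilde\kappa\ne\kappa)\ge c_1$ in some Gaussian model that satisfies the conditions of Theorem \ref{thm:class}.
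\end{thm}

Hence, for $M=O(m)$ and $\rho\le1$, the minimax error tends to zero \emph{if and only if} $\rho^2/\Lambda\to\infty$. For $q=2$ and $M=m$,
\[
\Lambda\asymp\begin{cases}m^{-1},&m\le n^2,\\ (nm^2)^{-2/5},&n^2\le m\le n^{13/4},\\ n^{-3},&m\ge n^{13/4}.\end{cases}
\]
The first range has the same threshold as the problem with known parameters. The sufficient order $\Delta_n+\log m/m$ of \cite{CJ}, stated there for almost sure convergence, never falls below $1/n$. That result also uses the true centroids, whereas \eqref{eq:rule} uses estimated ones.

\section{Conclusions}
An oblique projection estimates the sFLDA directions at the minimax rate, and a ridge rule built from two replicates of each curve attains the critical separation.

Three gaps remain. When $2\alpha=a+1$, the estimation bounds differ by a factor $\log n$. When $q+1<a<2q$ and $m>n^{2a/(2q+1-a)}$, we prove only the upper bound. When $M/m\to\infty$, Theorem \ref{thm:class} holds but we do not claim that it is sharp. Our tuning also uses the regularity constants, and a data-driven choice is left for future work.

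\appendix
\section{Assumptions}\label{app:ass}
The number of classes $c\ge2$, the integer $q\ge2$ and the constant $B$ are fixed. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.
\begin{itemize}
\item[A.1] All curves, times and errors are independent. Curves within a class are identically distributed. The times have a common, possibly unknown, density $g\ge1/B$. The errors are identically distributed with mean zero.
\item[A.2] The functions $\mu_k(t)$ and $\Gamma(s,t)$, and their derivatives of total order at most $q$, are bounded by $B$.
\item[A.3] The curves are continuous, $\|\epsilon\|_{\psi_2}\le B$, and $\|\ip{X_k-\mu_k}u\|_{\psi_2}\le B\ip u{\Gamma u}^{1/2}$ for all $u$.
\item[A.4] $B^{-1}j^{-a}\le\lambda_j\le Bj^{-a}$ for all $j$, where $a>q+1$.
\item[A.5] $|\ip{\mu_k}{\phi_j}|\le Bj^{-\alpha}$ for all $j$, where $\alpha>1$.
\end{itemize}
By \eqref{eq:approx} below, A.2 forces $\lambda_j\lesssim j^{-q-1}$. The restriction $a>q+1$ therefore excludes only an endpoint.

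\section{Auxiliary Bounds}\label{app:aux}
The design is uniform until Appendix \ref{app:design}. In this appendix $n^{\gamma_0}\le K\le(nm)^{4/9}$ for a fixed $\gamma_0>0$. ``With high probability'' (w.h.p.) means with probability $1-O(n^{-\omega})$, where $\omega$ is fixed and as large as needed. Let $p$ be a large multiple of $\log n$. A bound in $L^p$ then holds w.h.p.\ up to a constant. Taking a maximum over polynomially many variables costs only a constant in $L^p$.

\subsection{Approximation and Moments}
Put $\Gamma_K=P\Gamma P$. We have
\begin{equation}\label{eq:approx}
\|(I-P)\mu_k\|+\|(I-P)\Gamma\|+\|\Gamma_K-\Gamma\|\lesssim K^{-q},\qquad \sum_{j>J}\lambda_j\lesssim J^{-q}.
\end{equation}
The first bound is Taylor's theorem. For the second, expand $\Gamma$ on each $I_l\times I_l$ to total degree $q-1$. The operator $I-P$ removes the polynomial and is bounded in the supremum norm. Hence $\tr\{(I-P)\Gamma(I-P)\}\lesssim K^{-q}$ for every $K$, and $P$ has rank $qK$.

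For $\tau>0$, put $A=\Gamma_K+\tau I$ and $\ell=\tr(A^{-1}\Gamma_K)$. The eigenvalues of $\Gamma_K$ are at most those of $\Gamma$, so $\ell\le\sum_j\min(1,\lambda_j/\tau)$.

By A.2 and A.3, $\|X_k(t)-X_k(s)\|_{\psi_2}\lesssim|t-s|$. Dyadic chaining shows that every H\"older norm of $X_k$ of order less than one is sub-Gaussian. Let $W=1+\|X-f\|_\infty$. If $m<n$, then $W$ is sub-Gaussian. If $m\ge n$, then $K\le m^{8/9}$, and Rosenthal's inequality on each cell gives, for fixed $s\ge2$,
\[
E\|f-PX\|_\infty^s\lesssim K(K/m)^{s/2},\qquad E\|X-PX\|_\infty^s\lesssim K^{-s/2}.
\]
Taking $s$ large shows that, when $m\ge n$, w.h.p.\ $W\le2$ for all training curves. In both cases $EW^4\lesssim1$.

Let $\mathcal F$ be generated by the curves and pilots. Then $\cov(x\mid\mathcal F)\lesssim W^2P/m$. Within a fold write $z_i=\xi_i+\eta_i$ and $z_i'=\xi_i+\eta_i'$, where $\xi_i=P(X_{2i-1}-X_{2i})/\sqrt2$. Let $W_i$ be the larger value of $W$ in the pair. Given $\mathcal F$, the $\eta_i$ and $\eta_i'$ are independent and centered. Thus $E\hat C_s=\Gamma_K$ and $E\hat\mu_k=P\mu_k$. With $\Sigma=\Gamma_K+P/m$,
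\begin{equation}\label{eq:mom}
\cov(\hat\mu_k)\lesssim\frac\Sigma n,\qquad \cov(x_0)\lesssim\Gamma_K+\frac PM,\qquad
\operatorname{var}\ip u{\hat\Gamma_sv}\lesssim\frac{\ip u{\Sigma u}\ip v{\Sigma v}}n .
\end{equation}
For the last bound, condition $E\ip u{z_i}^2\ip v{z_i'}^2$ on $\mathcal F$, then use the Cauchy--Schwarz inequality and A.3.

\subsection{Operator Norms}
We use two published inequalities. By \cite[Theorem A.1]{CGT}, independent positive semidefinite random matrices $Y_i$ of dimension polynomial in $n$ satisfy
\begin{equation}\label{eq:ros}
\Big(E\big\|\textstyle\sum_iY_i\big\|^p\Big)^{1/p}\lesssim\big\|\sum_iEY_i\big\|+\log n\,\big(E\max_i\|Y_i\|^p\big)^{1/p}.
\end{equation}
Next consider $N$ independent copies of a centered vector that is sub-Gaussian in the sense of A.3, with covariance at most $I$ and of trace $\ell\lesssim N$. By \cite[Theorem 9]{KL}, its sample covariance has operator norm error $O(\{(\ell+\log n)/N\}^{1/2})$ w.h.p.

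Let $\mathcal G$ be generated by all curves, times and errors other than the times and errors in the sets $S$ of the fold under consideration. The next two lemmas also hold with $S$ and $S'$ exchanged.

\begin{lem}\label{lem:noise}
Let $u_1,\ldots,u_N\in\mathbb R^D$ and an operator $T$ on the range of $P$ be $\mathcal G$-measurable, with $D$ polynomial in $n$. On the event
\begin{equation}\label{eq:cond}
\Big\|\frac1N\sum_iW_i^2u_i\otimes u_i\Big\|\le v^2,\qquad \max_iW_i^2\|u_i\|^2\le\frac{v^2nm}{K\log^2n},
\end{equation}
we have, w.h.p.\ given $\mathcal G$,
\[
\Big\|\frac1N\sum_iu_i\otimes T\eta_i\Big\|\lesssim\frac v{\sqrt{nm}}\big\{(D+\log n)^{1/2}\|T\|+\|T\|_\HS\big\}.
\]
\end{lem}

\begin{proof}
Condition on $\mathcal G$ and treat the two members of the pairs separately. Put $e_{ij}=y_{ij}-f_i(t_{ij})$. By symmetrization, it suffices to bound $\|YT^*\|$ in $L^p$, where
\[
Y=\frac1{N|S|}\sum_{i,j}g_{ij}e_{ij}\,u_i\otimes p_{t_{ij}}
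\]
and the $g_{ij}$ are independent standard normal variables. The function $p_t$ is supported on the cell containing $t$, and $\|p_t\|^2\lesssim K$. Given everything but the $g_{ij}$, the entries of $Y$ are therefore jointly Gaussian with covariance at most $\max_l\|\Sigma_l\|$ times the identity, where
\[
\Sigma_l=\frac{CK}{(nm)^2}\sum_{i,j}1(t_{ij}\in I_l)\,e_{ij}^2\,u_i\otimes u_i .
\]
By \eqref{eq:cond}, $\|E\Sigma_l\|\lesssim v^2/(nm)$, and the largest summand has $L^p$ norm $O\{v^2/(nm\log n)\}$. So \eqref{eq:ros} bounds $\max_l\|\Sigma_l\|$ by $Cv^2/(nm)$ in $L^p$.

Adding an independent Gaussian matrix and applying Jensen's inequality, we may replace $Y$ by $\max_l\|\Sigma_l\|^{1/2}G$, where $G$ is a standard Gaussian matrix. Chevet's inequality and Gaussian concentration bound $\|GT^*\|$ in $L^p$ by $C\{(D+p)^{1/2}\|T\|+\|T\|_\HS\}$.
\end{proof}

Let $\Xi,H,H'$ be the matrices with rows $\xi_i/\sqrt N$, $\eta_i/\sqrt N$ and $\eta_i'/\sqrt N$. Then $\hat C_s=(\Xi+H)^*(\Xi+H')$.

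\begin{lem}\label{lem:op}
If $\ell\le n$, then w.h.p.\ $\|H\|^2+\|H'\|^2\lesssim(1+K/n)/m$ and
\begin{align}
\|A^{-1/2}(\Xi^*\Xi-\Gamma_K)A^{-1/2}\|&\lesssim\sqrt{\frac{\ell+\log n}n},\label{eq:op1}\\
\|A^{-1/2}(\hat C_s-\Xi^*\Xi)A^{-1/2}\|&\lesssim\sqrt{\frac K{nm\tau}}+\frac K{nm\tau}+\sqrt{\frac K{nm^2\tau^2}}.\label{eq:op2}
\end{align}
If $m\ge n$, then for each $\mathcal G$-measurable $T$, w.h.p.
\begin{equation}\label{eq:op3}
\|HT^*\|\lesssim m^{-1/2}\big(\|T\|+n^{-1/2}\|T\|_\HS\big).
\end{equation}
\end{lem}

\begin{proof}
The bound \eqref{eq:op1} is the result of \cite{KL} for $A^{-1/2}\xi_i$. For \eqref{eq:op3}, apply Lemma \ref{lem:noise} to the standard basis of $\mathbb R^N$ with $v^2=4/N$. Condition \eqref{eq:cond} holds because $W_i\le2$ and $K\le m^{8/9}$.

We claim that \eqref{eq:cond} holds w.h.p.\ for $u_i=A^{-1/2}\xi_i$ with $v^2\asymp1$, and for $u_i=\eta_i'$ with $v^2\asymp(1+K/n)/m$. Up to powers of $\log n$, $\max_iW_i^2\|u_i\|^2$ is at most $K$ in the first case and $K/m$ in the second. The latter follows by symmetrization and the Kahane--Khintchine inequality. Since $K^2\le(nm)^{8/9}$, the second part of \eqref{eq:cond} follows.

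When $m\ge n$, the first part follows from $W_i\le2$, \eqref{eq:op1} and \eqref{eq:op3}. When $m<n$, it follows from \eqref{eq:ros}. The expectations are $O(1)$ and $O(1/m)$, and the maximal terms are negligible because $K\le n^{8/9}$.

This proves the claim, and with it the bound on $H'$ and, by symmetry, on $H$. Lemma \ref{lem:noise} with $T=P$ now gives
\[
\|A^{-1/2}\Xi^*H\|+\|A^{-1/2}\Xi^*H'\|\lesssim\sqrt{\frac K{nm}},\qquad \|H^*H'\|\lesssim\sqrt{\frac K{nm^2}}+\frac K{nm}.
\]
Since $\|A^{-1}\|\le1/\tau$, \eqref{eq:op2} follows.
\end{proof}

\section{Upper Bounds for Section 4.1}\label{app:up}
\begin{proof}[Proof of Proposition \ref{prop:old}]
Summing the gaps shows that $\lambda_L$ and $\lambda_{\lfloor L/2\rfloor}-\lambda_{L+1}$ are at least of order $L^{-a}$. By Weyl's inequality, the eigenvalues of $\check\Gamma$ are within $O(\varepsilon_n)$ of those of $\Gamma$. Since $\Gamma r_k=0$, we get $\|\check Pr_k\|\lesssim L^a\|\check\Gamma r_k\|=O(L^a\varepsilon_n)$. By the Davis--Kahan theorem, $I-\check P$ has norm $O(L^a\varepsilon_n)$ on the span of the $\phi_j$ with $j\le L/2$. The rest of $r_k^*$ has squared norm $O(L^{1-2\alpha})$.
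\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Drop the index $k$ and take $\tau=\lambda_L\asymp L^{-a}$. Then $\ell\lesssim L$.

\emph{Step 1: a good event.} By \eqref{eq:LK}, $n^{1/(2a+d)}\lesssim L\le K\lesssim(nm)^{1/(q+1)}$, so Appendix \ref{app:aux} applies. For $C_0$ large, $\|\Gamma_K-\Gamma\|\le\tau/8$.

If $L\le c_0L_1$, then $K\le2C_0L^d$, so $K/(nm\tau)$ and $K/(nm^2\tau^2)$ are small when $c_0$ is small. Otherwise $\tau\gtrsim m^{-1/2}$, and both ratios tend to zero. Also $\ell/n\lesssim c_0$. By Lemma \ref{lem:op}, the event
\[
\Omega=\{\tfrac78A\le\hat\Gamma_s+\tau I\le\tfrac98A\ \text{ for }s=1,2\}
\]
has probability $1-O(n^{-a})$. Shrinking to norm $B$ cannot increase the error, and it limits the contribution of $\Omega^c$ to $O(n^{-a})$.

\emph{Step 2: a deterministic bound on $\Omega$.} Put $Q=I-P_V$ and $\|u\|_A=\|A^{1/2}u\|$. The $L$th eigenvalue of $\hat\Gamma_1$ is at least $\tau/2$, the next is at most $2\tau$, and $\hat\Gamma_1\ge-\tau I/8$. Hence
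\begin{equation}\label{eq:Q}
\|Q\hat\Gamma_1\|\le2\tau,\qquad \|Qy\|_A\le2\sqrt\tau\|Qy\|,\qquad \|Qy\|\le2\sqrt\tau\|A^{-1/2}y\|,
\end{equation}
where the third bound is the adjoint of the second. For $u\in V$ we have $\|u\|_A^2\ge\frac43\tau\|u\|^2$, and therefore $\ip u{\hat\Gamma_2u}\ge\|u\|_A^2/8$.

Let $|y|_V=\sup\{\ip uy:u\in V,\ \|u\|_A=1\}$. The last two inequalities give $\|(P_V\hat\Gamma_2P_V)^+y\|\le8\tau^{-1/2}|y|_V$. Moreover $|\hat\Gamma_2Qy|_V\le\frac98\|Qy\|_A$. Since $\hat\Pi$ vanishes on $V$, it follows that $\|\hat\Pi y\|\le19\|Qy\|$. Thus
\begin{equation}\label{eq:dec}
\|\hat r-r\|\lesssim\|Q(\hat\mu-\mu)\|+\|Qr^*\|+\tau^{-1/2}|\hat\Gamma_2r|_V .
\end{equation}

\emph{Step 3: the three terms.} Write $E_\Omega$ for expectation restricted to $\Omega$, and put
\[
\zeta=\frac{L^{1-a}}n+\frac K{nm},\qquad \sigma_1=\sum_{j\le L}j^{a-2\alpha},\qquad \sigma_2=\sum_{j\le L}j^{2a-2\alpha}.
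\]
We have $\tau\tr(A^{-1}\Sigma)/n\lesssim\zeta$. So \eqref{eq:approx}, \eqref{eq:mom} and \eqref{eq:Q} give, for nonrandom $y$,
\begin{equation}\label{eq:vec}
E_\Omega\|Q(\hat\mu-\mu)\|^2\lesssim\zeta+K^{-2q},\qquad
E_\Omega\|Q(\hat\Gamma_1-\Gamma)y\|^2\lesssim\zeta\ip y{\Sigma y}+K^{-2q}\|y\|^2 .
\end{equation}

Let $h_0$ be the part of $r^*$ along the $\phi_j$ with $\lambda_j\ge4\tau$, and put $h_i=\Gamma^{-i}h_0$. By A.4 and A.5, $\|r^*-h_0\|^2\lesssim L^{1-2\alpha}$ and
\[
\|h_{i+1}\|^2\lesssim(4\tau)^{-2i}\sigma_2,\qquad \ip{h_{i+1}}{\Gamma_Kh_{i+1}}\lesssim(4\tau)^{-2i}\sigma_1 .
\]
Since $Q$ commutes with $\hat\Gamma_1$, we have $Qh_i=Q\hat\Gamma_1Qh_{i+1}-Q(\hat\Gamma_1-\Gamma)h_{i+1}$. Iterating, and noting that $(2\tau)^i\|h_i\|\to0$, we obtain
\[
\|Qh_0\|\le\sum_{i\ge0}(2\tau)^i\|Q(\hat\Gamma_1-\Gamma)h_{i+1}\|.
\]
By \eqref{eq:vec} and Minkowski's inequality, $E_\Omega\|Qh_0\|^2\lesssim\zeta(\sigma_1+\sigma_2/m)+K^{-2q}\sigma_2$.

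For the third term of \eqref{eq:dec}, condition on fold 1 and sum \eqref{eq:mom} over an $A$-orthonormal basis of $V$. Since $|\Gamma_Kr|_V^2\le\ip r{\Gamma_Kr}$, this gives
\[
E|\hat\Gamma_2r|_V^2\lesssim\ip r{\Gamma_Kr}+\frac Ln\Big(1+\frac1{m\tau}\Big)\Big(\ip r{\Gamma_Kr}+\frac1m\Big).
\]
Here $(L/n)\{1+1/(m\tau)\}\lesssim1$ by Step 1. Because $\Gamma r=0$,
\[
\ip r{\Gamma_Kr}=\ip{(I-P)r}{\Gamma(I-P)r}\lesssim\tau\|(I-P)r\|^2 .
\]
Writing $r=\mu-\Gamma h_1-(r^*-h_0)$ gives $\|(I-P)r\|^2\lesssim K^{-2q}\sigma_2+L^{1-2\alpha}$. Altogether,
\begin{equation}\label{eq:total}
E_\Omega\|\hat r-r\|^2\lesssim L^{1-2\alpha}+\frac{L^{1+a}}{nm}+\frac{L^{1+2a}}{nm^2}
+\zeta\sigma_1+\Big(\frac\zeta m+K^{-2q}\Big)\sigma_2 .
\end{equation}

\emph{Step 4: evaluation.} First, $L^{1-2\alpha}\lesssim n^{1-2\alpha}+L_1^{1-2\alpha}\lesssim R$. The next two terms are at most $L_1^{1-d}\le L_1^{1-2\alpha}$ if $L\le L_1$. They are at most the fourth term of $R$ if $L\le m^{1/(2a)}$. Also
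\begin{equation}\label{eq:zeta}
\frac{L^{1-a}}n\lesssim n^{-a}+n^{-1}m^{-\frac{a-1}{2a}},\qquad \frac K{nm}\lesssim\frac{L^{a/q}}{nm}+(nm)^{-\frac{2q}{2q+1}}.
\end{equation}
Hence $\zeta\lesssim R$, while Step 1 gives $\zeta\lesssim\tau$.

If $2\alpha<a+1$, then $\zeta\sigma_1\lesssim\tau L^{a+1-2\alpha}\lesssim R$. Otherwise $\sigma_1\lesssim1$, or $\sigma_1\lesssim\log n$ at equality, and so $\zeta\sigma_1\lesssim R'$.

In the last term of \eqref{eq:total}, $L^{1-a}\sigma_2/(nm)\lesssim L^{1+a}/(nm)$. It remains to bound $\{K/(nm^2)+K^{-2q}\}\sigma_2$. If $2\alpha<2a+1$, this is $O(\tau^2L^{2a+1-2\alpha})=O(R)$. If $2\alpha>2a+1$, then $\sigma_2\lesssim1$, and we use \eqref{eq:zeta} and
\[
K^{-2q}\lesssim L^{-4\alpha q}+(nm)^{-2q/(2q+1)}.
\]
If $2\alpha=2a+1$, these bounds acquire a factor $\log L$. It is absorbed because $a/q<1+a$, $4\alpha q>2\alpha-1$, and the second term of $R$ has exponent $2a/(3a+1)<2q/(2q+1)$.

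This proves the bound for $\hat r$. The bound for $\hat r^*$ follows from $E\|\hat\mu-\mu\|^2\lesssim n^{-1}+K/(nm)+K^{-2q}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:beta}]
The operator \eqref{eq:GB} is Lipschitz in bounded $r_1,\ldots,r_c$, so the Davis--Kahan theorem gives the first bound. For the new curve $X$, we have $\ip{\beta_j}X=\ip{\beta_j}{\mu_\kappa}$ a.s. The $j$th coordinate of $\hat{\bm\nu}-\bm\nu_\kappa$ is therefore $\ip{\hat\beta_j-\beta_j}X+\ip{\hat\beta_j}{x_0-PX}$. By independence, its second moment is $O(R'+1/M)$.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}
We use a version of Shannon's entropy bound that tolerates exact linear measurements.

\begin{lem}\label{lem:ent}
Let $\delta$ be uniform on $[-\theta/\sqrt D,\theta/\sqrt D]^D$, and let the mutual information of $\delta$ and $Z$ be $O(D)$. Suppose that $\hat\delta$ uses $Z$, independent randomization, and at most $D/2$ linear functionals of $\delta$ whose coefficients are determined by $Z$. Then $E\|\hat\delta-\delta\|^2\gtrsim\theta^2$.
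\end{lem}

\begin{proof}
Rescale the cube to $[-1,1]^D$ and put $s=\lfloor D/2\rfloor$. After a rotation determined by $Z$, write $\delta=(\delta',\delta'')$, where $\delta'\in\mathbb R^s$ determines the functionals. The conditional differential entropy of $\delta$ given $Z$ is at least $-CD$. The chain rule and the Gaussian maximum entropy bound give
\[
-CD\le\frac s2\log\frac{2\pi eD}s+\frac{D-s}2\log\frac{2\pi e\,E\|\hat\delta-\delta\|^2}{D-s},
\]
with the first term omitted if $s=0$. Hence $E\|\hat\delta-\delta\|^2\gtrsim D$.
\end{proof}

Take uniform times, standard normal errors and Gaussian curves. Let $\mu_k=0$ for $k\ge2$. In each family below $\mu_1$ is fixed, so the data amount to measurements on $cn$ centered curves.

List by level the $C^q$ Daubechies wavelets supported in $[0,1]$. Call the first two $e_0,e$ and the others $v_1,u_1,v_2,u_2,\ldots$. For $i\le q$,
\begin{equation}\label{eq:wav}
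\Big\|\sum_{J\le j<2J}c_jv_j\Big\|_{C^i}\lesssim J^{i+1/2}\max_j|c_j|,
\end{equation}
and likewise for the $u_j$. Since $a>q+1$, the kernel $\Gamma^\circ=\sum_jj^{-a}v_j\otimes v_j$ is $C^q$. We use $\Gamma_\delta=O_\delta\Gamma^\circ O_\delta^*$, where $O_\delta$ is an isometry on the span of the $v_j$, so the eigenvalues are unchanged. Rotations also underlie the lower bounds in \cite{YY}.

The Kullback--Leibler divergence of one curve's measurements from their law at $\delta=0$ is at most a constant times
\begin{equation}\label{eq:KL}
\min\big\{m\|(O_\delta-O_0)(\Gamma^\circ)^{1/2}\|_\HS^2,\ m^2\|\Gamma_\delta-\Gamma_0\|_\infty^2\big\}.
\end{equation}
The first bound follows by conditioning on the principal component scores. For the second, condition on the times. Both covariance matrices are then at least $I$, so the divergence is at most the squared Frobenius norm of their difference.

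In each family, $\delta$ has the prior of Lemma \ref{lem:ent} with $\theta\le1$. Write $\lambda=J^{-a}$, $s=(1+\|\delta\|^2)^{1/2}$ and $F(\delta)=(e+\delta)/s^2$. Inversion in the unit sphere gives $\|F(\delta)-F(\delta')\|\ge\|\delta-\delta'\|/2$. A lower bound for estimating $\delta$ therefore transfers to $F(\delta)$.

\emph{Family I.} Let $\delta=\sum_{J\le j<2J}\delta_jv_j$, $\theta^2=J^{1-2\alpha}$ and $\mu_1=e_0+e$. Let $O_\delta$ be the plane rotation that takes $e$ to $(e+\delta)/s$. For $y\perp e$,
\begin{equation}\label{eq:rot}
O_\delta y=y-\ip y\delta\Big\{\frac es+\frac\delta{s(s+1)}\Big\}.
\end{equation}
Thus $\ip{\mu_1}{O_\delta v_j}=-\delta_j/s$, A.5 holds, and $r_1=e_0+F(\delta)$. By \eqref{eq:wav} and \eqref{eq:rot}, $\Gamma_\delta-\Gamma^\circ$ has $C^q$ norm $O(\lambda J^q)=O(1)$ and supremum norm $O(\lambda\theta)$. So \eqref{eq:KL} is at most of order
\begin{equation}\label{eq:KL2}
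\theta^2\min(m\lambda,m^2\lambda^2).
\end{equation}
Take $J\asymp\min\{(nm)^{1/(a+2\alpha)},(nm^2)^{1/(2a+2\alpha)}\}$. The information in the data is $O(J)$, so the risk is at least of order $J^{1-2\alpha}$. This gives the second and third terms of $R$ when $d=2\alpha$.

For a second bound, let $\bar U$ be the projection of a centered curve $U$ on the span of the $v_j$. Since $U\perp e+\delta$,
\begin{equation}\label{eq:graph}
U=\bar U-\ip{\bar U}\delta e .
\end{equation}
The covariance of $\bar U$ is $G\Gamma^\circ G^*$, where $G$ is the compression of $O_\delta$ to that span. Put $\chi=\|(\Gamma^\circ)^{-1/2}(G-I)(\Gamma^\circ)^{1/2}\|_\HS$. If $\chi\le1/2$, the Gaussian divergence formula shows that the law of $\bar U$ has divergence $O(\chi^2)$ from its law at $\delta=0$. Here $\chi\lesssim\theta^2$, by \eqref{eq:rot}.

Take $J=2cn$ and let $Z$ consist of all the $\bar U$. Its information is $O(n\theta^4)=O(J)$. By \eqref{eq:graph}, $Z$ and $J/2$ linear functionals determine all the curves, from which the data can be simulated. Lemma \ref{lem:ent} gives the bound $n^{1-2\alpha}$.

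\emph{Family II.} Let $w=J^{-1/2}\sum_{J\le j<2J}v_j$, $\delta=\sum_{K\le l<2K}\delta_lu_l$ and $\mu_1=e_0+J^{1/2-\alpha}e$. Define
\[
O_\delta y=y+\ip yw\{(e+\delta)/s-w\}.
\]
The nonzero coefficients $\ip{\mu_1}{O_\delta v_j}$ equal $J^{-\alpha}/s$, and $r_1=\mu_1-J^{1/2-\alpha}F(\delta)$. By \eqref{eq:wav}, $\|\Gamma_\delta-\Gamma^\circ\|_{C^q}\lesssim\lambda(J^q+\theta K^q)$ and $\|\Gamma_\delta-\Gamma_0\|_\infty\lesssim\lambda\theta$. So \eqref{eq:KL2} holds again. The risk is at least of order $J^{1-2\alpha}\theta^2$ whenever
\[
\lambda\theta K^q\lesssim1,\qquad n\theta^2\min(m\lambda,m^2\lambda^2)\lesssim K .
\]
The choice $J=1$, $K\asymp(nm)^{1/(2q+1)}$, $\theta=K^{-q}$ gives the first term of $R$. When $d=a/q$, the choice $\theta=1$, $J\asymp L_1$, $K\asymp J^{a/q}$ gives the second and third terms.

\emph{Family III.} Take $\delta$ as in Family I, but with $2\le J\le2cn$ and $\theta^2=c_2J^{1-a}/n$ for a small constant $c_2$. Let $\mu_1=e_0+e+v_1$. To define $O_\delta$, first apply the plane rotation that takes $v_1$ to the direction of $v_1-\delta/s$, and then apply \eqref{eq:rot}.

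The closed range of $\Gamma_\delta$ is as in Family I. Hence $r_1=e_0+F(\delta)$ and \eqref{eq:graph} holds. Moreover $O_\delta v_1$ is proportional to $v_1+e-F(\delta)=r_1^*$. So $\mu_1$ has no component along the other eigenfunctions, and A.5 holds. The difference $\Gamma_\delta-\Gamma^\circ$ is a combination, with bounded coefficients, of tensor products of $e$, $v_1$, $\delta$ and $\Gamma^\circ\delta$. Thus A.2 holds if $\theta J^q\lesssim1$, that is, if
\begin{equation}\label{eq:smooth}
J^{2q+1-a}\lesssim n .
\end{equation}
Now $G-I$ has norm $O(\theta)$ and range in the span of $v_1$ and $\delta$. Hence $\chi^2\lesssim\theta^2/\lambda=c_2J/n$, and all the $\bar U$ together carry information $O(J)$.

If $m\le n^{2a}$, take $J=\lceil m^{1/(2a)}\rceil$. By \eqref{eq:graph} and the chain rule, the measurements add information $O(nm\lambda\theta^2)=O(J)$. The risk is at least of order $\theta^2\asymp n^{-1}m^{-(a-1)/(2a)}$, which dominates $n^{-a}$.

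If $m>n^{2a}$, take $J=2cn$ and reveal the linear functionals as in Family I. The risk is at least of order $n^{-a}$, which now dominates the fourth term of $R$. In both cases the hypothesis of the theorem implies \eqref{eq:smooth}.

All five terms have now been obtained. In every family $\beta_1=\pm r_1/\|r_1\|$, $\ip{r_1}{e_0}=1$ and $\|r_1\|^2\le2$. Thus $r_1=\beta_1/\ip{\beta_1}{e_0}$ is Lipschitz in $\beta_1$, and the bound transfers to $\beta_1$. It transfers to $r_1^*$ because $\mu_1$ is known. The additional term $n^{-1}$ follows by testing $\mu_1=0$ against $\mu_1=n^{-1/2}v_1$ under $\Gamma^\circ$. \qed

\section{Proofs for Section 4.2}\label{app:class}
\begin{proof}[Proof of Theorem \ref{thm:class}]
Fix a small $\theta>0$. By \eqref{eq:approx}, $\ell\lesssim\tau^{-1/(q+1)}$. For $C_0$ large, \eqref{eq:tau} therefore gives
\begin{equation}\label{eq:small}
\ell\le\theta^2n,\qquad K\le\theta^2nm\min(m,M)\tau^2,\qquad n^{-q-1}\le\tau .
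\end{equation}
Also $n^{1/(2q+1)}\lesssim K\lesssim(nm)^{2/5}$, so Appendix \ref{app:aux} applies. Below, only constants in probability bounds depend on $\theta$. We may assume $\rho^2\ge\tau$. Since $\rho\le2B$, events of probability $O(n^{-q-1})$ can be ignored.

Fix $k\ne l$, and write $b=b_{kl}$, $\delta=\mu_k-\mu_l$ and $\hat\delta=\hat\mu_k-\hat\mu_l$. Since $A\le\Gamma+C\tau I$,
\begin{equation}\label{eq:signal}
\tau\|A^{-1/2}\delta\|^2\gtrsim\rho^2 .
\end{equation}
We show that, with probability $1-O(\tau/\rho^2)$ over folds 1 and 3, there is $D\gtrsim\rho^2$ such that
\begin{equation}\label{eq:goal}
\ip b\delta\ge\frac D2,\qquad \ip b{\Gamma_Kb}+\Big(\frac1M+\frac1{nm}\Big)\|b\|^2\lesssim\Big(\tau+\frac1M\Big)D .
\end{equation}
This suffices. When $\kappa=k$, the statistic in \eqref{eq:rule} has conditional mean $\ip b\delta/2$. By \eqref{eq:mom}, its conditional variance is $O\{(\tau+1/M)D\}$. Chebyshev's inequality and a union bound over $l$ then prove the theorem.

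\emph{Case $K\le n$.} By \eqref{eq:small}, $K/(nm\tau)\le\theta\sqrt{K/n}\le\theta$. Lemma \ref{lem:op} gives, w.h.p.,
\[
A^{-1/2}(\hat C_1+\tau I)A^{-1/2}=I+O(\theta).
\]
Also $E\|A^{-1/2}(\hat\delta-\delta)\|^2\lesssim K^{-2q}/\tau+\ell/n+K/(nm\tau)\lesssim1$. So this norm is at most $\theta\rho/\sqrt\tau$ with probability $1-O(\tau/\rho^2)$. By \eqref{eq:signal}, $A^{1/2}b$ then equals $\tau A^{-1/2}\delta$ up to a relative error $O(\theta)$. Thus \eqref{eq:goal} holds with $D=\tau\|A^{-1/2}\delta\|^2$.

\emph{Case $K>n$.} Now \eqref{eq:small} gives $1/m\le\theta\tau$, and $\tau\lesssim n^{-2}$, so $m\ge n$. Write $\hat\delta=\bar\delta+\bar\eta$, where $\bar\delta=E(\hat\delta\mid\mathcal F)$. Let $P_1$ project on the span of $\xi_1,\ldots,\xi_N$, $\bar\delta$, $P\delta$ and the first $n$ eigenfunctions of $\Gamma_K$. Put $P_2=P-P_1$. Both are $\mathcal F$-measurable, and $P_1$ has rank $O(n)$. By \eqref{eq:approx}, $P_2\Gamma_KP_2$ has norm $O(\tau)$ and trace $O(n\tau)$.

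By \eqref{eq:op1}, w.h.p.\ $\Xi^*\Xi+\tau I\asymp A$. By \eqref{eq:op3}, w.h.p.
\begin{equation}\label{eq:H}
\begin{gathered}
\|HP_1\|+\|H'P_1\|\lesssim\sqrt{\theta\tau},\qquad \|H\|+\|H'\|\lesssim\sqrt{K/(nm)},\\
\|HP_2\Gamma_K^{1/2}\|\lesssim\tau,\qquad \|HP_2H'^*\|\lesssim m^{-1/2}\|H'\|\lesssim\theta\tau .
\end{gathered}
\end{equation}
The last bound uses $T=H'P_2$, which is $\mathcal G$-measurable and has rank at most $N$.

Given $\mathcal F$ and fold 1, and on the event that all $W\le2$, the vector $\bar\eta$ is centered with covariance at most $CP/(nm)$. Also $E\|A^{-1/2}(\bar\delta-\delta)\|^2\lesssim1$. Markov's inequality gives, with probability $1-O(\tau/\rho^2)$,
\begin{equation}\label{eq:eta}
\begin{gathered}
\|P_1\bar\eta\|+\sqrt\tau\|A^{-1/2}(\bar\delta-\delta)\|\lesssim\theta\rho,\qquad \|\bar\eta\|^2\lesssim\frac{K\rho^2}{nm\tau},\\
\|H'P_2\bar\eta\|+\|\Gamma_K^{1/2}P_2\bar\eta\|\lesssim\theta\rho\sqrt\tau .
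\end{gathered}
\end{equation}

Let $b$ solve $(\hat C_1+\tau I)b=\tau\hat\delta$. Put $w=(\Xi+H')b/\tau$ and $b_i=P_ib$. Then $b=\hat\delta-(\Xi+H)^*w$, and so
\begin{equation}\label{eq:system}
b_1+\Xi^*w=\bar\delta+f_1,\qquad \tau w=\Xi b_1+f_2,\qquad b_2=P_2(\bar\eta-H^*w),
\end{equation}
where $f_1=P_1(\bar\eta-H^*w)$ and $f_2=H'b_1+H'b_2$. Set $D=\|b_1\|^2+\tau\|w\|^2$. By \eqref{eq:H} and \eqref{eq:eta},
\[
\|f_1\|+\tau^{-1/2}\|f_2\|\lesssim\sqrt\theta\,(\sqrt D+\rho).
\]
Since $\|A^{-1/2}\Xi^*\|\lesssim1$, the first equation in \eqref{eq:system} and \eqref{eq:signal} give $\rho\lesssim\sqrt D+\sqrt\theta\rho$. Hence $D\gtrsim\rho^2$ for small $\theta$. The second equation gives $\|A^{1/2}b_1\|^2\lesssim\|\Xi b_1\|^2+\tau\|b_1\|^2\lesssim\tau D$. Since $\ip{b_2}\delta=0$,
\begin{equation}\label{eq:energy}
\ip b\delta=D-\ip{f_2}w-\ip{b_1}{f_1}+\ip{b_1}{\delta-\bar\delta}=D\{1+O(\sqrt\theta)\}.
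\end{equation}
The third equation gives $\ip{b_2}{\Gamma_Kb_2}\lesssim\tau D$ and $\|b_2\|^2\lesssim KD/(nm\tau)\le\min(m,M)\tau D$. These bounds prove \eqref{eq:goal}.

It remains to check that $\hat C_1+\tau I$ is invertible. For a solution of the homogeneous equation, the same calculation applies with $\delta$, $\bar\delta$, $\bar\eta$ and $\rho$ replaced by zero. Then \eqref{eq:energy} gives $D=0$, and hence $b=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classlow}]
Take uniform times and standard normal errors. Let $e$ be a smooth unit function supported in $[0,1/2]$, and put $\mu_k=3(k-1)\rho e$. In each model below, the projection of $e$ on the null space of $\Gamma$ has norm at least $1/3$, so the separation is at least $\rho$.

We bound the Bayes error between classes 1 and 2 under a prior on $\Gamma$. By the Bretagnolle--Huber inequality, it is enough that the divergence between the two laws of all the data is bounded. Since $\min(m,M)\asymp M$, one of the following three cases holds.

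\emph{Case $\rho^2\lesssim1/M$.} Take $\Gamma=0$. The divergence is $9M\rho^2/2=O(1)$.

\emph{Case $\rho^2\lesssim(nmM)^{-q/(2q+1)}$.} Take $K\asymp(nmM)^{1/(2q+1)}$ and $\lambda=K^{-q}$. Let $u_1,\ldots,u_K$ be unit rescalings of one smooth bump, supported on $K$ equal cells of $[1/2,1]$. Put $u=K^{-1/2}\sum_l\omega_lu_l$, with independent random signs $\omega_l$. Centered curves are $\sqrt\lambda Z(e+u)$, where $Z$ is standard normal. Then A.2 holds, and the null component of $e$ is $(e-u)/2$.

Reveal the training scores $Z_i$, and reveal $Z_0=\ip Xe/\sqrt\lambda$ for the new curve. Put $h=3\rho/\sqrt\lambda=O(1)$. The variable $Z_0$ contributes divergence $h^2/2$. The score of the new curve is $z=Z_0$ in class 1 and $z=Z_0-h$ in class 2.

Given these variables and the times, the cells are independent. Cell $l$ has a sufficient statistic with law $Q_\vartheta=\frac12N(\vartheta,I_2)+\frac12N(-\vartheta,I_2)$, where $\vartheta=(s_l,zs_l')$ and
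\[
s_l^2=\frac\lambda K\sum_{i,j}Z_i^2u_l(t_{ij})^2,\qquad s_l'^2=\frac\lambda K\sum_{j\le M}u_l(t_j)^2 .
\]
The Hessian of $\vartheta'\mapsto\mathrm{KL}(Q_\vartheta,Q_{\vartheta'})$ is
\[
I-E\{yy^T\operatorname{sech}^2\ip{\vartheta'}y\}=E\{yy^T\tanh^2\ip{\vartheta'}y\}-\vartheta\vartheta^T,\qquad y\sim Q_\vartheta .
\]
It is at most $I$, and at most $C\|\vartheta'\|^2I$ when $\|\vartheta\|\le1$. Taylor expansion at $\vartheta'=\vartheta$ gives
\[
\mathrm{KL}(Q_\vartheta,Q_{\vartheta'})\lesssim\|\vartheta-\vartheta'\|^2(\|\vartheta\|^2+\|\vartheta'\|^2).
\]
The total divergence is therefore at most of order
\[
1+\sum_lE(s_l^2s_l'^2+s_l'^4)\lesssim1+\frac{\lambda^2}K(nmM+M^2+MK)\lesssim1,
\]
because $M+K\lesssim nm$.

\emph{Case $\rho^2\lesssim n^{-q-1}$.} Use $J=2cn$ such bumps and $\lambda=J^{-q-1}$. Let $\delta=\sum_l\delta_lu_l$ have independent $N(0,1/J)$ coefficients. Centered curves are $\bar U+\ip{\bar U}\delta e$, where $\bar U=\sqrt\lambda\sum_lZ_lu_l$ with independent standard normal $Z_l$. The event $\|\delta\|\le2$ has probability tending to one. On it A.2 holds, and since $e-\delta$ is a null direction, the null component of $e$ has norm at least $1/\sqrt5$.

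Reveal all curves completely. Given the training curves, $\delta$ is Gaussian with covariance $1/J$ times a projection of rank $J/2$. Given also $\bar U$ for the new curve, $\ip Xe$ is normal with a variance distributed as $(\lambda/J)\chi^2_{J/2}$. This variance exceeds $\lambda/4$ with probability tending to one, and the two classes differ only by a shift of $3\rho$ in the mean. The Bayes error is thus at least $\Phi(-3\rho/\sqrt\lambda)-o(1)$, where $\Phi$ is the normal distribution function. Restricting the prior to $\|\delta\|\le2$ changes it by $o(1)$.
\end{proof}

\section{Unknown Design Density}\label{app:design}
Fix a small $\gamma>0$, and process each fold of each class separately. If the fold has $N_0\asymp nm$ measurements, draw $\lfloor N_0/(2B)\rfloor$ independent uniform times. Divide $[0,1]$ into equal intervals with length of order $(nm)^{-1+\gamma/4}$. By Chernoff's bound, w.h.p.\ each interval contains at least as many observed times as new ones.

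Match the new times to distinct observed times in the same intervals, looking only at the pooled times. If this is impossible, use any injective matching based on the pooled times. Each new time inherits the subject and the response of its match.

Subject labels are arranged uniformly at random along the ordered observed times. The inherited labels are therefore a sample without replacement, independent of the new times. Each subject receives at least $m'=\max(2,\lfloor m/(8B)\rfloor)$ new times with probability bounded below. The counts are negatively associated, so w.h.p.\ a fixed fraction of the subjects do. Keep that fraction, with the first $m'$ new times for each. This changes $n$ and $m$ only by constant factors, and we reuse the symbols.

If each retained response $X(t)+\epsilon$ were replaced by $X(t')+\epsilon$, where $t'$ is its new time, the data would follow the uniform design exactly. By the H\"older bound of order $1-\gamma/4$, w.h.p.\ all these replacements have size at most $(nm)^{-1+\gamma}$. When $m\ge n$, each cell $I_l$ contains $O(m/K)$ times per curve w.h.p., so the pilots change by the same order in the supremum norm. Hence every $x$ and $x'$ changes by $O(\iota)$, where $\iota=K^{1/2}(nm)^{-1+\gamma}$. The same holds for the estimated means and, in operator norm, for $H$, $H'$ and $\hat C_s$, because $\Xi$, $H$ and $H'$ are bounded w.h.p.

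Since $m\le n^{C_*}$, we can choose $\gamma$ so that $\iota=o\{K/(nm)\}$ and, for Theorem \ref{thm:up}, $(nm)^{2\gamma}\le L$. In particular $\iota\le(nm)^{-1/2}$. Lemma \ref{lem:op}, the norm bounds on the estimated means and \eqref{eq:eta} then keep their orders. The change in $\tilde\mu_k$ adds $O\{\|b\|^2/(nm)\}$ to the mean squared fluctuation in \eqref{eq:rule}, which \eqref{eq:goal} covers.

In Appendix \ref{app:up} we have $\iota\lesssim K^{-q}$, so \eqref{eq:vec} is unchanged. The space $V$ remains independent of fold 2. The square of the third term in \eqref{eq:dec} increases by at most a multiple of
\[
\frac{\iota^2}{\tau^2}=\frac K{nm\tau}\cdot\frac{(nm)^{2\gamma}}{nm\tau}\lesssim\frac{L^{1+a}}{nm},
\]
which already appears in \eqref{eq:total}.

For the new curve, apply the matching to its own $M$ times, with intervals of length of order $M^{-3/4}$. Put $x_0=0$ if the matching fails or yields no time, which has probability $O(1/M)$. Otherwise the H\"older bound of order $2/3$ shows that $\ip b{x_0}$ changes by $O(\|b\|^2/M)$ in mean square, for each fixed $b$. This is the order of its noise variance. Theorem \ref{thm:up}, Corollary \ref{cor:beta} and Theorem \ref{thm:class} therefore hold under A.1. \qed

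\end{document}
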